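\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\uk}{\sqsubseteq}
\DeclareMathOperator{\msc}{msc}
\DeclareMathOperator{\sel}{sel}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Iterated Reinterpretation and the Darwiche--Pearl Postulates:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinterpretation operators revise an ontology by renaming symbols and linking the old and new readings with bridging axioms. \"Oz\c{c}ep (2016) determined which of the four iteration postulates of Darwiche and Pearl they fulfill: all but the second if the triggers are concept literals, and none if the triggers are ontologies. This paper gives a short, self-contained proof of that classification. For literals, changing a model at one element replaces the conservativity results used before and treats all three operators together. For ontologies, one example, in which only the first trigger varies, refutes all four postulates for both the weak and the strong operator. With the concept constructors $\sqcap,\sqcup,\neg,\exists$ it does so for every selection function, which strengthens the original result.
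\end{abstract}

\section{Introduction}

An agent who receives information piece by piece has to revise an ontology that is itself the outcome of earlier revisions. The postulates of Darwiche and Pearl \cite{DP94} are the usual test for operators in this situation. \"Oz\c{c}ep \cite{Oe16} applied the test to reinterpretation operators \cite{EO10,Oe08}, which treat a conflict as a sign that sender and receiver mean different things by the same symbol. His main result \cite[Proposition 3 and Table 1]{Oe16} settles four postulates for five operators. The three operators for triggering literals fulfill the first, third and fourth postulates and violate the second. The two operators for triggering ontologies can violate each of the four.

The only earlier proof I know is the one in \cite{Oe16}. For literals, it imports from \cite{EO10} a five-part description of the assertions entailed by a revised ontology, and then distinguishes cases by operator and by trigger. For ontologies, it uses a different example for each postulate. Three of these are carried over to the strong operator by a choice of selection function that is not spelled out.

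The proof given here imports no results and rests on two observations. First, a model of the old ontology becomes a model of its revision by a literal once a single element is moved into or out of a concept. This holds for all three operators, so there is no need to know what exactly each of them entails. Second, there is an ontology whose revision by a fixed trigger entails $A\uk B$, but contradicts $A\uk B$ if one fact is added beforehand. That fact can be phrased so as to meet the antecedent of any of the four postulates. Selection functions play no part in the argument. Hence, for the constructors $\sqcap,\sqcup,\neg,\exists$, four failures that were known for some selection function now hold for all of them.

Section~\ref{sect:prelim} fixes notation and Section~\ref{sect:ops} defines the operators. Section~\ref{sect:post} states the result and compares it with the original wording, one sentence of which contradicts the rest and has to be dropped. Related work and a conclusion follow. The appendix contains the complete proof.

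\section{Terminology and Logical Preliminaries}\label{sect:prelim}

The setting is that of \cite{Oe16}. Concept descriptions are built from concept and role symbols with $\sqcap,\sqcup,\neg,\exists$; further constructors are discussed at the end of the appendix. Axioms are inclusions between concepts or between roles, assertions $C(a)$ and $R(a,b)$, and identities $a\doteq b$. The semantics is the standard one, and different constants may denote the same element.

An \emph{ontology} is a set of axioms over a public vocabulary $\V$ and a disjoint internal vocabulary $\V'$. Triggers use public symbols only. I write $X\equiv Y$ if $X$ and $Y$ have the same models, and $X\equiv^{\V}Y$ if they entail the same axioms over $\V$. The sets $X$ and $Y$ \emph{conflict} if $X\cup Y$ is inconsistent. A \emph{literal} is an assertion $L(a)$, where $L$ is $A$ or $\neg A$ for a concept symbol $A$. Double negations are cancelled, and a literal is identified with its singleton set.

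To \emph{internalize} some public symbols in $O$ is to apply a substitution $\sigma$ that replaces each such symbol $s$ by its own fresh internal symbol $s'$. Fresh symbols are assumed to be available. They are picked by a fixed scheme that depends on $O$ only through the internal symbols already in use. Models pass back and forth:
\begin{itemize}
\item A model $\I$ of $O$ becomes a model of $O\sigma$ if each $s'$ is given the value $s^{\I}$. The internalized symbols $s$ may then be interpreted at will.
\item A model $\J$ of $O\sigma$ becomes a model of $O$ if each internalized $s$ is given the value $(s')^{\J}$.
\end{itemize}
In particular, $O\sigma$ is consistent iff $O$ is.

A \emph{remainder} of a set of axioms $\mathcal{B}$ modulo $K$ is a maximal $X\subseteq\mathcal{B}$ such that $K\cup X$ is consistent. If $K$ is consistent, remainders exist by compactness and Zorn's lemma. As in \cite{AGM85}, a \emph{selection function} $\gamma$ picks a non-empty subfamily from each non-empty family of remainders.

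\section{Reinterpretation Operators}\label{sect:ops}

The operators below are those of \cite{EO10,Oe08,Oe16}. I begin with triggering ontologies.

\begin{definition}\label{def:ont}
Let $\sigma$ internalize all public symbols in $O$. The \emph{simple bridging axioms} are $s'\uk s$ and $s\uk s'$ for the public concept and role symbols $s$. The \emph{strong bridging axioms} are
\[
C\sigma\uk s\ \text{ whenever } O\models C\uk s,\qquad
s\uk C\sigma\ \text{ whenever } O\models s\uk C,
\]
where $C$ is built from symbols of $O$. Both sets also contain $a\doteq a'$ for each public constant $a$.

If $O$ and the trigger $T$ do not conflict, then $O\circ T=O\cup T$. Otherwise
\[
O\circ T=O\sigma\cup T\cup\textstyle\bigcap\gamma(\mathcal{R}),
\]
where $\mathcal{R}$ is the family of remainders of the bridging axioms modulo $O\sigma\cup T$. Simple bridging axioms give the \emph{weak operator} $\otimes^{\gamma}$, and strong ones give the \emph{strong operator} $\odot^{\gamma}$.
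\end{definition}

Taking $C=s$ shows that the simple bridging axioms for a concept symbol $s$ of $O$ are also strong ones.

For a triggering literal, only its concept symbol is internalized. A \emph{most specific concept} $\msc_O(a)$ is a concept $C$ such that $O\models C(a)$, and $O\models C\uk C_1$ whenever $O\models C_1(a)$. As in \cite{Oe16}, it is assumed to exist where it is used.

\begin{definition}\label{def:lit}
Let $\alpha=L(a)$ with $L\in\{A,\neg A\}$, let $\sigma$ internalize just $A$, and put $L'=L\sigma$. If $O$ and $\alpha$ do not conflict, then $O\circ\alpha=O\cup\{\alpha\}$. Otherwise
\[
O\circ\alpha=O\sigma\cup\{\alpha,\ L'\uk L\}\cup E,
\]
where $E$ is a set of axioms of the form
\begin{equation}\label{eq:extra}
L\uk L'\sqcup C\qquad\text{with } O\sigma\models C(a).
\end{equation}
For the \emph{weak operator} $\otimes$, the set $E$ is empty. For the \emph{msc-based operator} $\boxdot$, it consists of the axiom with $C=\msc_{O\sigma}(a)$. For the \emph{selection-based operator} $\oplus^{\sel}$, it is $\sel(F)$, where $F$ is the set of all axioms \eqref{eq:extra} in which $C$ does not contain $A$, and $\sel$ is any function with $\sel(F)\subseteq F$.
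\end{definition}

For $L=\neg A$, the inclusions appear in \cite{Oe16} in the equivalent forms $A\uk A'$ and $A'\uk A\sqcup C$.

\section{Postulates for Iterated Reinterpretation}\label{sect:post}

In the adaptation of \cite{Oe16}, the postulates concern an initial ontology $O$, a first trigger $O_1$ and a second trigger $O_2$.

\begin{description}
\item[(RDP 1)] If $O_2\models O_1$, then $(O\circ O_1)\circ O_2\equiv^{\V}O\circ O_2$.
\item[(RDP 2)] If $O_1$ and $O_2$ conflict, then $(O\circ O_1)\circ O_2\equiv^{\V}O\circ O_2$.
\item[(RDP 3)] If $O\circ O_2\models O_1$, then $(O\circ O_1)\circ O_2\models O_1$.
\item[(RDP 4)] If $O\circ O_2$ does not conflict with $O_1$, then neither does $(O\circ O_1)\circ O_2$.
\end{description}

\begin{proposition}\label{prop:main}
In the setting of Section~\ref{sect:prelim}:
\begin{enumerate}
\item For triggering literals, $\otimes$, $\boxdot$ and every $\oplus^{\sel}$ fulfill (RDP 1), (RDP 3) and (RDP 4). There is one triple $O,O_1,O_2$ on which all of them violate (RDP 2).
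\item For triggering ontologies, there are $O$ and $O_2$ with the following property. For each of the four postulates there is an $O_1$ such that $\otimes^{\gamma}$ and $\odot^{\gamma}$ violate that postulate on $O,O_1,O_2$ for every selection function $\gamma$.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c|c}
Operator & (RDP 1) & (RDP 2) & (RDP 3) & (RDP 4) & Part\\ \hline\hline
$\otimes$, $\boxdot$, $\oplus^{\sel}$ & $+$ & $-$ & $+$ & $+$ & 1\\ \hline
$\otimes^{\gamma}$ & $-$ & $-$ & $-$ & $-^{*}$ & 2\\
$\odot^{\gamma}$ & $-^{*}$ & $-$ & $-^{*}$ & $-^{*}$ & 2
\end{tabular}
\caption{Fulfilled ($+$) and violated ($-$) postulates. Each entry holds for all selection functions. The starred entries are stated in \cite{Oe16} for some selection function only.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} displays the result. The counterexamples for triggering ontologies in \cite{Oe16} use selection functions that keep the identities $a\doteq a'$. Part 2 covers these functions along with all others, so it implies items 2 and 3 of \cite[Proposition 3]{Oe16}.

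Part 1 is item 1 of that proposition, with one correction. The printed item ends with a sentence saying that some $\oplus^{\sel}$ violates (RDP 3) and (RDP 4). This contradicts the first sentence of the same item, as well as the table and the proof given there. Part 1 shows that the final sentence is the one in error.

The reason for the positive results is that revising by $L(a)$ can only enlarge $L$. An earlier literal is therefore at risk only if it has the form $\neg L(c)$. That case is settled by the models in which $L$ grows by just the element $a$.

For the negative results on ontologies, the receiver regards $A$, $B$ and $D$ as the same non-empty concept. The sender declares $A$ universal and $D$ empty. The receiver has to give up her reading of $D$, but she can keep those of $A$ and $B$, and so she retains $A\uk B$. If she has first learned that some object lies outside the three concepts, she has to give up her reading of $A$ too. She still keeps that of $B$, so the object now refutes $A\uk B$.

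\section{Related Work}

The classification is due to \"Oz\c{c}ep \cite{Oe16}, and the operators go back to \cite{Oe08} and to his work with Eschenbach \cite{EO10}. From \cite{Oe16} I keep the argument for (RDP 1) on literals and the literal example against (RDP 2), though the latter is verified differently. Altering an interpretation at one element is a standard device, and I claim no novelty for it. The facts about single revisions obtained from it are close to special cases of the conservativity results of \cite{EO10}, restated as Proposition 1 in \cite{Oe16}. The simplification is that those results need not be proved or used.

Revision by renaming symbols and then restoring as much agreement as possible was studied for propositional logic by Delgrande and Schaub \cite{DS03}. The example against (RDP 1) in \cite{Oe16} is adapted from theirs. The example against (RDP 3) in \cite{Oe16} already has a compatible first trigger cause the loss of a further bridging axiom. The example here uses the same effect, but arranges that a conclusion is reversed and not merely lost. This is why it serves for all four postulates.

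Freund and Lehmann \cite{FL02} tied the iteration postulates to their principle that revision by a conflicting trigger should not depend on the old theory. Together with the AGM postulates, that principle implies the first, third and fourth postulates of Darwiche and Pearl \cite[Proposition 12]{FL02}. Lemma~\ref{lem:example} below can be read as a sharp violation of their principle.

\section{Conclusion}

The behavior of reinterpretation operators under the four iteration postulates follows from two elementary lemmas. For literals, all that matters about the additional bridging axioms is that they allow the triggering individual to change its membership, and that they are unaffected by redundant literals in the ontology. For ontologies, the postulates fail already with three concept symbols, two constants and no roles. In the language of Section~\ref{sect:prelim}, no choice of selection function restores any of them.

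\section*{Appendix: Proofs}

\subsection*{Proof of Proposition \ref{prop:main}, Part 1}

Let $\circ$ be any of the three operators of Definition~\ref{def:lit}.

\begin{lemma}\label{lem:point}
Let $O$ conflict with $\alpha=L(a)$, and let $\I\models O$. Obtain $\I_\alpha$ from $\I$ by giving $A'$ the value $A^{\I}$ and changing $A$ so that $L$ denotes $L^{\I}\cup\{a^{\I}\}$. Then $\I_\alpha\models O\circ\alpha$.
\end{lemma}

\begin{proof}
By construction, $\I_\alpha$ satisfies $O\sigma$, $\alpha$ and $L'\uk L$. The only element in $L$ but not in $L'$ is $a^{\I}$. It belongs to each $C$ in \eqref{eq:extra} because $\I_\alpha\models O\sigma$. So $\I_\alpha\models E$.
\end{proof}

Thus $O\circ\alpha$ is consistent iff $O$ is. If $O$ is inconsistent, then so are all revision results, and the postulates hold trivially. So let $O$ be consistent. Write $\beta$ for the first trigger, $\alpha=L(a)$ for the second, and $P=O\circ\beta$. Note that $\beta\in P$.

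\paragraph{(RDP 1).} A literal entails no literal but itself, so $\beta=\alpha$. As $P$ is consistent and contains $\alpha$, we get $P\circ\alpha=P=O\circ\alpha$.

\paragraph{(RDP 3) and (RDP 4).} Since $P\circ\alpha$ is consistent, both conclusions hold if $P\circ\alpha\models\beta$. This is so if $P$ does not conflict with $\alpha$ or if $A$ does not occur in $\beta$, for then $\beta\in P\circ\alpha$. It is also so if $\beta=L(c)$, by $L'(c)$ and $L'\uk L$. There remains the case
\[
\beta=\neg L(c),\qquad P\text{ conflicts with }\alpha.
\]
Either antecedent provides a model $\J$ of $(O\circ\alpha)\cup\{\beta\}$. It follows that $O$ conflicts with $\alpha$ too. Otherwise $\J$ would satisfy $O\cup\{\alpha,\beta\}$, so that $P=O\cup\{\beta\}$ and $\J\models P\cup\{\alpha\}$. Hence Lemma~\ref{lem:point} applies to both $O$ and $P$.

For (RDP 3), assume $O\circ\alpha\models\beta$. For every model $\I$ of $O$, the lemma gives $\I_\alpha\models\neg L(c)$. Since $L^{\I}\subseteq L^{\I_\alpha}$, also $\I\models\neg L(c)$. So $O\models\beta$, and $P=O\cup\{\beta\}$ has the same models and the same internal symbols as $O$. In Definition~\ref{def:lit}, the two ontologies therefore yield the same $\sigma$, the same set $F$, and most specific concepts that are equivalent under $O\sigma$. Hence $P\circ\alpha\equiv O\circ\alpha\models\beta$.

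For (RDP 4), obtain $\I$ from $\J$ by giving $A$ the value $(A')^{\J}$. Then $\I\models O$. Also $\I\models\neg L(c)$, because $L^{\I}=(L')^{\J}\subseteq L^{\J}$. So $P=O\cup\{\beta\}$ and $\I\models P$, and the lemma gives $\I_\alpha\models P\circ\alpha$. The constants $a$ and $c$ denote different elements, since $\J$ satisfies $L(a)$ and $\neg L(c)$. Thus $\I_\alpha$ still satisfies $\beta$.

\paragraph{Counterexample for (RDP 2).} Take $O=\{A(b)\}$, $\beta=A(a)$ and $\alpha=\neg A(a)$. Then $O\circ\alpha=O\cup\{\alpha\}\models A(b)$. The ontology $P=\{A(a),A(b)\}$ conflicts with $\alpha$; the most specific concept needed for $\boxdot$ is $A'$. If $\I$ is a one-element model of $P$, then $\I_\alpha$ is a model of $P\circ\alpha$ in which $A$ is empty. So $P\circ\alpha\not\models A(b)$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:main}, Part 2}

Let $\circ$ be $\otimes^{\gamma}$ or $\odot^{\gamma}$, with $\gamma$ arbitrary. Take $\V=\{A,B,D,a,b\}$ and
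\[
O=\{A\uk B,\ B\uk D,\ D\uk A,\ A(a)\},\qquad
O_2=\{\neg A\uk A,\ D\uk\neg D\}.
\]
The trigger $O_2$ says that $A$ is the whole domain and that $D$ is empty. It conflicts with $O$, which entails $D(a)$.

\begin{lemma}\label{lem:example}
Let $Q$ be a consistent ontology with $Q\models O$. Then $Q\circ O_2$ is consistent. Moreover:
\begin{enumerate}
\item[(a)] if $Q\models\neg B(b)$, then $Q\circ O_2$ conflicts with $\{A\uk B\}$;
\item[(b)] if $Q=O$, then $Q\circ O_2\models A\uk B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $K=Q\sigma\cup O_2$ is consistent, because $A$ and $D$ do not occur in $Q\sigma$. Let $X$ be any remainder modulo $K$, and let $\J\models K\cup X$. By maximality, $X$ contains every bridging axiom that holds in some model of $K\cup X$. The result $Q\circ O_2$ is contained in $K\cup X$ for each selected $X$, so it is consistent. It also contains every axiom common to all remainders.

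Change $\J$ by giving $B$ the value $(B')^{\J}$. In $K\cup X$, the symbol $B$ occurs only in its own bridging axioms. All of these now hold, since $Q\sigma$ holds and $B$ agrees with $B'$. So we still have a model of $K\cup X$. Hence every remainder contains $B\uk B'$ and $B'\uk B$.

(a) The result entails $\neg B'(b')$ and $B\uk B'$, and it makes $A$ universal. So $b'$ lies in $A$ but not in $B$.

(b) Restrict $\J$ to the single element $(a')^{\J}$, and let all constants denote this element. Since $O$ has no role symbols, each inclusion in $K\cup X$ relates Boolean combinations of concept symbols, and so it stays true. The identities and $A'(a')$ hold as well. We thus have a model of $K\cup X$ in which $A'$ is the whole domain. Hence every remainder contains $A\uk A'$, and the result entails $A\uk A'\uk B'\uk B$.
\end{proof}

Now choose the first trigger as follows. The last row uses (b).
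\begin{center}
\begin{tabular}{l|l|l}
Postulate & $O_1$ & Why the antecedent holds\\ \hline
(RDP 1) & $\{\neg D(b)\}$ & $O_2\models\neg D(b)$\\
(RDP 2) & $\{\neg A(b)\}$ & $O_2\models A(b)$\\
(RDP 3), (RDP 4) & $\{\neg D(b),\ A\uk B\}$ & $O\circ O_2$ is consistent and entails $O_1$
\end{tabular}
\end{center}
In each row, $O\cup O_1$ has the model with domain $\{a,b\}$ in which $A$, $B$ and $D$ all denote $\{a\}$. So $O\circ O_1=O\cup O_1$, and this ontology entails $O$ and $\neg B(b)$. By Lemma~\ref{lem:example}, $(O\circ O_1)\circ O_2$ is consistent and conflicts with $\{A\uk B\}$, whereas $O\circ O_2$ entails $A\uk B$. The conclusion of the postulate therefore fails in each row. \hfill$\square$

\subsection*{Remarks on Variants of the Setting}

The proof is complete. The following remarks show how it applies to other conventions that occur in \cite{Oe16}.

\paragraph{Which symbols are internalized.} Definition~\ref{def:ont} follows the counterexample calculations in \cite{Oe16}. If symbols are internalized even when there is no conflict, then $O\circ O_1$ is still consistent and entails $O$ and $\neg B(b)$, so Lemma~\ref{lem:example} applies as before. If only minimal conflicting sets of symbols are internalized, these are $\{D\}$ for $O$ and $\{A,D\}$ for $O\cup O_1$. Then $A\uk B$, respectively $\neg B(b)$, survives the renaming, and the same counterexamples work.

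\paragraph{Richer description logics.} Suppose further first-order concept constructors are allowed. Part 1 (given the most specific concepts) and the treatment of $\otimes^{\gamma}$ do not change. For $\odot^{\gamma}$, only step (b) depends on the constructors, and the claims of \cite{Oe16} can be had without it.

The argument for $B$ also puts $a\doteq a'$ and $b\doteq b'$ into every remainder. So $(O\odot^{\gamma}O_1)\odot^{\gamma}O_2\models\neg B(b)$. On the other hand, $O\odot^{\gamma}O_2\not\models\neg B(b)$, since there $b$ and $b'$ occur only in $b\doteq b'$ and may denote the same element as $a'$. Thus (RDP 1) and (RDP 2) fail for every $\gamma$. Finally, $O\sigma\cup O_2\cup\{A\uk A'\}$ has a one-element model, so some remainder contains $A\uk A'$. For any $\gamma$ that selects just this remainder, (b) holds, and (RDP 3) and (RDP 4) fail.

\end{document}
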